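# Unsupervised Feature Selection by Heuristic Search with Tight Bounds on Suboptimality and Search Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection asks for $k$ of the $n$ columns of a matrix $X$ whose span approximates the entire matrix. Weighted A* algorithms for this problem bound the difference between their error and the optimal error, for example by $\epsilon\|X\|_F^2$, but they may visit every subset. We describe a search that meets the same error bounds, and we bound the number of subsets it evaluates. Additive error $\epsilon\|X\|_F^2$ is reached in polynomial time when $\epsilon\ge 1/3$, and we prove that reaching it is NP-hard for every smaller constant. For small $\epsilon$ and large $k$ the search evaluates $n^{(1-\rho)k}$ subsets, where $\rho=\epsilon^{(1+o(1))/\epsilon}$. We prove that this rate is optimal among all searches that evaluate subsets in finite precision. In the same model we determine the exact exponent for the other two known Weighted A* guarantees.

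## 1 Introduction

Feature selection reduces the dimension of data while keeping some of the original measurements. When there are no labels, a natural criterion is how well the retained features reconstruct the others. Let $X\neq0$ be an $m\times n$ matrix whose columns are the features. For a set $S$ of columns, let $P_S$ be the orthogonal projection on their span. The *Column Subset Selection Problem* (CSSP) is to minimize, over sets of $k$ columns,

$$\mathrm{Err}(S)=\|X-P_SX\|_F^2. \tag{1}$$

Write $g_*$ for the minimum, $g_{**}$ for the error of an algorithm's output, and $g_0=\|X\|_F^2$.

The CSSP is NP-hard (Shitov 2021). Arai, Maung, Xu, and Schweitzer (2016) approached it with Weighted A* search. Their main theorem gives $g_{**}\le g_*+\epsilon v_{\max}$, where $v_{\max}$ is the largest value of a chosen node function. Two special cases are

$$g_{**}\le g_*+\epsilon g_0,\qquad g_{**}\le(1+\epsilon(k+1))\,g_*. \tag{2}$$

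The reason for accepting such an error is to save time, but the theorem does not say that any time is saved. In Section 2.4 we give an input on which two of its three algorithms generate every subset.

In this paper we strengthen the theorem by adding a bound on the search effort, and we prove matching lower bounds.

- Theorem 1 gives a search that attains every guarantee of (Arai et al. 2016). For both guarantees in (2) it removes a constant fraction of the exponent of exhaustive search, for fixed $\epsilon>0$ and large $k$. No assumption is made on $X$.
- Theorem 2 shows that this trade-off is optimal among finite precision searches, whatever heuristic they use.
- Theorem 3 applies to all algorithms. Together with Theorem 1 it shows that, unless P = NP, the first guarantee in (2) is attainable in polynomial time exactly when $\epsilon\ge1/3$. It also determines the best polynomial time error for each value of $g_*/g_0$.

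Section 2 reviews earlier work. Section 3 presents the search and its analysis. Section 4 proves the lower bounds.

## 2 The current state-of-the-art

Let $f_0$ be the error of the best rank-$k$ approximation of $X$. Then $f_0\le g_*\le(k+1)f_0$, and the factor $k+1$ cannot be reduced (Deshpande et al. 2006). Çivril (2014) ruled out a polynomial time approximation scheme under the Unique Games Conjecture. Hardness results for related selection criteria appear in (Ipsen and Saibaba 2025). We know of no earlier sharp threshold for the additive error.

### 2.1 Algebraic and greedy algorithms

Rank revealing factorizations (Gu and Eisenstat 1996) select exactly $k$ columns and lose a factor polynomial in $k$ and $n$. Greedy selection comes within $\epsilon g_0$ of $g_*$ if it may take more than $k$ columns. The number it needs depends on $\epsilon$ and on the conditioning of the optimal subset (Altschuler et al. 2016).

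### 2.2 Randomized algorithms

Sampling $s$ columns by squared norm gives error $f_0+O(k/s)g_0$ (Frieze, Kannan, and Vempala 2004), which is uninformative at $s=k$. Volume sampling gives $\frac{s+1}{s+1-k}f_0$ (Deshpande et al. 2006; Guruswami and Sinop 2012). It was derandomized by Deshpande and Rademacher (2010), and our search ends with their procedure.

Dereziński, Khanna, and Mahoney (2020) obtained bounds that depend on the spectrum, by analyzing determinantal sampling with a random subset size. An implicit equation for the error of that process also describes Gaussian sketches approximately (Dereziński et al. 2020). Lemmas 2 and 6 below are one-sided versions of this equation.

### 2.3 Heuristic search for the optimal solution

Arai, Maung, and Schweitzer (2015) apply A* to the *subsets graph*. Its nodes are the sets of at most $k$ columns, and its root is the empty set. A child is obtained by adding one column, and the leaves have $k$ columns.

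At a node $T$ put $t=k-|T|$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $B_T=(I-P_T)XX^{\top}(I-P_T)$, padded with zeros. The heuristics are

$$g(T)=\sum_a\lambda_a,\qquad f(T)=\sum_{a>t}\lambda_a,\qquad h(T)=g(T)-f(T).$$

Every leaf containing $T$ has error at least $f(T)$. The values at the root are $g_0,f_0,h_0$.

### 2.4 The Weighted A* algorithms

Arai et al. (2016) expand nodes in the order of $f+\epsilon v$. They take $v=g$, $v=h$, or a third function $b$. These choices give, respectively, the first bound in (2), the bound $g_*+\epsilon h_0$, and the second bound in (2). Later work added a posteriori error bounds and treated more general problems (He et al. 2019; Wan and Schweitzer 2021). As far as we know, none of these analyses bounds the number of nodes below that of exhaustive search.

For $v=g$ and $v=h$ there is no such bound. Suppose

$$X^{\top}X=I+n^{-1/2}\mathbf 1\mathbf 1^{\top}. \tag{3}$$

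After $\ell$ columns are selected, the residuals of the other columns have Gram matrix $I+\mathbf 1\mathbf 1^{\top}/(\sqrt n+\ell)$. Every internal node therefore has $f=n-k$ and $h\le h_0=\sqrt n+k$. Every leaf has $f=g\ge n+\sqrt n-2k$.

Fix $k$ and $\epsilon<1$, and let $n$ be large. With $v=h$, all internal nodes are expanded before any leaf is picked. The same holds for $v=g$ and any fixed $\epsilon$, because $f+\epsilon g$ is proportional to $f+\frac{\epsilon}{1+\epsilon}h$.

## 3 A search with bounded effort

We use one more heuristic. Let $e_s(T)$ be the $s$th elementary symmetric polynomial of the eigenvalues of $B_T$. With $t=k-|T|$, define

$$u(T)=(t+1)\frac{e_{t+1}(T)}{e_t(T)}\ \text{ if }\operatorname{rank}B_T>t,\qquad u(T)=0\ \text{ otherwise.}$$

This is the expected error when $T$ is completed by volume sampling. At a leaf, $u=f=g$.

The search is shown in Figure 1. Its pruning rule is the usual one of branch and bound (Lawler and Wood 1966). What we prove is that, with these heuristics, the rule always applies by a predictable depth.

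> 0. Put the root in the fringe. Throughout, $U$ is the smallest value of $u$ among the nodes generated so far.
> 1. While the fringe is nonempty, remove a node $T$ from it.
>    - If $U\le\alpha f(T)+\Delta$, discard $T$.
>    - Otherwise evaluate the children of $T$ that were not generated earlier, and add them to the fringe.
> 2. Start at a node with $u=U$. Repeatedly move to a child with the smallest $u$, and return the leaf reached.

**Figure 1:** The search, with parameters $\alpha\ge1$ and $\Delta\ge0$. The fringe may be processed in any order, including the Weighted A* order.

The depth is governed by the following quantity. Let $0\le r\le k$. Call numbers $E>0$ and $q,w_1,\dots,w_k\ge0$ *$(k,r)$-feasible* if $q+\sum_iw_i\le1$ and

$$E\le q+\sum_{i=1}^{t}\frac{w_iE}{E+tw_i}\qquad\text{for }t=r,\dots,k. \tag{4}$$

Feasibility implies $E\le1$. Define

$$\Phi(k,r)=\sup\{E-q:\ (E,q,w)\text{ is }(k,r)\text{-feasible}\},\qquad \psi(q)=\frac{q+\sqrt{q(4-3q)}}2 .$$

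Clearly $\Phi(k,0)=0$. Lemma 4 shows that $\Phi(k,k)=1/3$, and that

$$\Phi(k,r)=(1+o(1))\frac{\ln\ln(k/r)}{\ln(k/r)}\quad\text{as }k/r\to\infty .$$

The function $\psi$ is concave with $\psi'(1)=0$, so it increases on $[0,1]$.

**Theorem 1:** The algorithm in Figure 1 returns $k$ columns satisfying

$$g_{**}\le\min\{\alpha g_*+\Delta,\ \ \psi(g_*/g_0)\,g_0\}.$$

Suppose that an integer $0\le r\le k$ satisfies $\Delta\ge\Phi(k,r)g_0$ or $\alpha\ge r+1$. Then the number of nodes evaluated is at most

$$\sum_{i=0}^{k-r}\binom ni+kn .$$

**Proof:** We use Lemmas 1, 3 and 4, which are proved below. By Lemma 1, Step 2 never increases $u$. Hence $g_{**}$ is at most every value that $U$ takes. Leaves are always discarded in Step 1, because at a leaf $U\le u=f$.

Suppose $g_{**}>\alpha g_*+\Delta$, and let $S^*$ be an optimal leaf. Every $T\subseteq S^*$ has $f(T)\le g_*$, so none of these nodes is discarded. By induction $S^*$ is generated. Then $g_{**}\le U\le u(S^*)=g_*$, a contradiction.

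For the second error bound, apply Lemma 3 to the path consisting of the root alone. Together with Lemma 4(a) it gives

$$g_{**}\le u(\emptyset)\le\psi(f_0/g_0)g_0\le\psi(g_*/g_0)g_0.$$

Now let $T$ be a generated node with $k-r$ columns. Some path from the root to $T$ consists of generated nodes. When $T$ is removed from the fringe, Lemmas 3 and 1 therefore give

$$U\le f(T)+\Phi(k,r)g_0\qquad\text{and}\qquad U\le(r+1)f(T).$$

Under either hypothesis $T$ is discarded. So Step 1 generates no node with more than $k-r$ columns. Step 2 evaluates at most $kn$ nodes. ■

Taking $\alpha=1$ and $\Delta=\epsilon v_{\max}$ gives the guarantee of Theorem 1 in (Arai et al. 2016). For their three algorithms we obtain the following.

**Corollary 1:** Given $\epsilon>0$, let $L$ solve $\ln(L+3)/L=\epsilon$ and put $\rho=e^{-L}$. Then $\rho=\epsilon^{(1+o(1))/\epsilon}$ as $\epsilon\to0$, and the search achieves the following bounds.

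| Bound on $g_{**}$ | Range | Nodes evaluated | Lower bound |
|---|---|---|---|
| $g_*+\epsilon g_0$ | $\epsilon\ge1/3$ | at most $kn+1$ | Theorem 3 |
| $g_*+\epsilon g_0$ | $\epsilon<1/3$ | $O(n^{k-\lfloor\rho k\rfloor}+kn)$ | Theorem 2(a) |
| $(1+\epsilon(k+1))g_*$ | $\epsilon<1$ | $O(n^{k-\lfloor\epsilon(k+1)\rfloor}+kn)$ | Theorem 2(b) |
| $g_*+\epsilon h_0$ | $\epsilon<1$ | $O(n^k)$ | Theorem 2(c) |

**Proof:** Apply Theorem 1 with $r=k$, $\lfloor\rho k\rfloor$, $\lfloor\epsilon(k+1)\rfloor$ and $0$, respectively. The first two rows use Lemma 4 and the fact that $\ln(L+3)/L$ is decreasing. ■

### 3.1 Properties of the heuristic

The value $u(T)$ is computed from two coefficients of the characteristic polynomial of $B_T$, in polynomial time. The first lemma is due to (Deshpande et al. 2006; Deshpande and Rademacher 2010). We include its short proof.

**Lemma 1:** With $t=k-|T|$ we have $u(T)\le(t+1)f(T)$. If $t\ge1$, some child $T'$ satisfies $u(T')\le u(T)$.

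**Proof:** Every monomial of $e_{t+1}$ contains some $\lambda_a$ with $a>t$. Thus $e_{t+1}(T)\le e_t(T)f(T)$, which is the first claim.

If $\operatorname{rank}B_T\le t$, add a column with nonzero residual, or any new column if there is none. This child has $u=0$.

Otherwise, recall that $e_s(T)$ is the sum of the Gram determinants of all $s$-sets of residual columns. Writing $x'=(I-P_T)x$, the base-times-height formula gives

$$\sum_{x\notin T}\|x'\|^2e_s(T\cup\{x\})=(s+1)e_{s+1}(T).$$

The cases $s=t$ and $s=t-1$ show that $u(T)$ is the average of the values $u(T\cup\{x\})$ with weights $\|x'\|^2e_{t-1}(T\cup\{x\})$. ■

**Lemma 2:** If $0<E\le u(T)$ and $t=k-|T|$, then

$$E\le\sum_a\frac{\lambda_aE}{E+t\lambda_a}.$$

**Proof:** The case $t=0$ is immediate. Otherwise, since $\operatorname{rank}B_T>t$, there is $\mu>0$ for which the numbers $p_a=\lambda_a/(\lambda_a+\mu)$ sum to $t$. It suffices to show $u(T)\le t\mu$, because then

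$$\sum_a\frac{\lambda_a}{E+t\lambda_a}\ge\sum_a\frac{p_a}t=1.$$

Let $\pi_s$ be the probability of $s$ successes in independent trials with success probabilities $p_a$. Then $\pi_s=e_s(T)\mu^{-s}\prod_a(1-p_a)$. So we must show

$$(t+1)\pi_{t+1}-t\pi_t\le0 .$$

We use the extremal argument of Hoeffding (1956). Maximize the left side over $p\in[0,1]^m$ with $\sum_a p_a=t$. Among the maximizers take one with the smallest $\sum_a p_a^2$.

Suppose $0<p_a<p_b<1$. When $p_a+p_b$ and the other coordinates are held fixed, the objective is an affine function of $p_ap_b$. This product can be moved in both directions, so the function is constant. Replacing $p_a,p_b$ by their mean then gives a maximizer with a smaller sum of squares, a contradiction.

Hence $s\le t$ coordinates equal $1$, some $N$ coordinates equal $(t-s)/N\in(0,1)$, and the rest vanish. If $N=0$ then $\pi_{t+1}=0$. Otherwise the binomial formula gives

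$$\frac{\pi_{t+1}}{\pi_t}=\frac{t-s}{t-s+1}\le\frac t{t+1}.\qquad■$$

### 3.2 The heuristic along a path

A single node may have a large gap $u-f$ even when it is next to a leaf. We therefore combine Lemma 2 over all the nodes of a path.

**Lemma 3:** Let $\emptyset=T_0\subset\dots\subset T_{k-r}$ be a path. Put $E=\min_iu(T_i)/g_0$ and $q=f(T_{k-r})/g_0$. If $E>0$, there is $w$ such that $(E,q,w)$ is $(k,r)$-feasible. In particular,

$$\min_iu(T_i)\le f(T_{k-r})+\Phi(k,r)g_0.$$

**Proof:** The last inequality is trivial if $E=0$, since $\Phi\ge0$. Assume $E>0$, and scale $X$ so that $g_0=1$.

For $i\le r$, let $y_i$ be the $i$th leading unit eigenvector of $B_{T_{k-r}}$, or $0$ if its eigenvalue vanishes. For $r<i\le k$, let $y_i$ be the Gram–Schmidt unit vector added in passing from $T_{k-i}$ to $T_{k-i+1}$, or $0$ if the span does not grow. The nonzero $y_i$ are orthonormal. Put $w_i=\|X^{\top}y_i\|^2$.

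Fix $r\le t\le k$ and let $B=B_{T_{k-t}}$. The vectors $y_1,\dots,y_t$ are orthogonal to the columns in $T_{k-t}$. Therefore

$$y_i^{\top}By_i=w_i\quad(i\le t),\qquad \operatorname{tr}B=q+\sum_{i\le t}w_i .$$

At $t=k$ this gives $q+\sum_iw_i=1$.

Extend the nonzero vectors among $y_1,\dots,y_t$ to an orthonormal basis. In this basis the diagonal entries of $B$ at the added vectors sum to $q$. The function $\phi(x)=xE/(E+tx)$ is concave, and $\phi(x)\le x$. The diagonal of $B$ is a doubly stochastic image of its spectrum. So Lemma 2 and Jensen's inequality give

$$E\le\sum_a\phi(\lambda_a)\le\sum_a\phi(B_{aa})\le q+\sum_{i\le t}\phi(w_i),$$

which is (4). ■

### 3.3 The size of the additive bound

**Lemma 4:**

(a) Every feasible triple satisfies $E\le\psi(q)\le q+1/3$. Moreover $\Phi(k,k)=1/3$.

(b) If $1\le r<k$ and $L=\ln(k/r)$, then $\Phi(k,r)\le\ln(L+3)/L$.

(c) As $L\to\infty$, we have $\Phi(k,r)\ge(1-o(1))\ln L/L$, uniformly in $r\ge1$.

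**Proof:** (a) Apply concavity to (4) at $t=k$, using $\sum_i w_i\le1-q$. This gives $E-q\le\frac{(1-q)E}{E+1-q}$, which rearranges to

$$E(E-q)\le q(1-q).$$

The larger root of the corresponding equation is $\psi(q)$. At $E=q+1/3$ the left side exceeds the right by $(q-1/3)^2$, so $\psi(q)\le q+1/3$. The values $E=2/3$, $q=1/3$, $w_i=2/(3k)$ are $(k,k)$-feasible.

(b) Let $c_i=\max(i-1,r)$, so that $\sum_{i=1}^k1/c_i\le L+2$. Subtract $q$ in (4), multiply by $\int_{t-1}^t dx/x$, and sum over $t=r+1,\dots,k$. Omitting terms with $w_i=0$, we get

$$(E-q)L\le\sum_iw_i\int_{c_i}^\infty\frac{E\,dx}{x(E+xw_i)}=\sum_iw_i\ln\Big(1+\frac{E}{c_iw_i}\Big)\le\ln\Big(1+\sum_i\frac E{c_i}\Big).$$

The last step is Jensen's inequality for $\ln(1+x)$, with the unused weight $1-\sum_i w_i$ placed at $x=0$. Since $E\le1$, the right side is at most $\ln(L+3)$.

(c) Let $E=1/\ln L$ and $c=(1-2E)/L$. Take $w_i=E/r$ for $i\le r$ and $w_i=c/i$ for $i>r$. Then $\sum_iw_i\le E+cL=1-E$.

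Write $x=t/r$. The first $r$ terms of the sum in (4) total $E/(1+x)$. The remaining terms total

$$\sum_{i=r+1}^t\frac c{i+tc/E}\ \ge\ c\ln\frac{t+1+tc/E}{r+1+tc/E}\ \ge\ -c\ln\Big(\frac2x+\frac cE\Big).$$

If $1+x\le L/\ln^2L$, the first total is at least $\ln L/L$. Otherwise $2/x+c/E=O(\ln^2L/L)$, and the second total is at least $(1-o(1))\ln L/L$. So there is $D=(1-o(1))\ln L/L$ such that the sum is at least $D$ for every $t$. For large $L$ we have $D\le E$, and $q=E-D$ gives a feasible triple. ■

## 4 Lower bounds

Throughout this section $\mathrm{Err}_H(V)=\|(I-P_V)H\|_F^2$ for a matrix $H$ and a subspace $V$. Given orthonormal vectors $y_1,y_2,\dots$, we write $W_t=\operatorname{span}\{y_i:i>t\}$.

### 4.1 Optimality among finite precision searches

A *finite precision search* has a precision $\tau>0$, which may be an arbitrarily small function of $m,n,k$. It receives a matrix within $\tau\|X\|_F$ of $X$. When it evaluates a node $T$, it receives a matrix within $\tau$ of $P_T$. Distances are in Frobenius norm, and the errors are adversarial. The search may be randomized and adaptive, may evaluate any node at any time, and may use unlimited computation. It outputs a leaf after at most $Q(n)$ evaluations.

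Such a search can approximate every heuristic that is continuous in $X$ and $P_T$. These include $f,g,h$ and the function $b$ of (Arai et al. 2016). They also include $u$, which is continuous at the points where $\operatorname{rank}B_T\le t$ because $u\le(t+1)f$.

Theorem 1 holds in this model up to an arbitrarily small additive term. Indeed, suppose the heuristics are computed within $\xi g_0$, and increase $\Delta$ by $(\alpha+1)\xi g_0$. The same proof gives the same node count, with an additional error of $O(\alpha+k)\xi g_0$.

Theorem 1 uses $O(n^{k-r}+kn)$ evaluations. The next theorem shows that its guarantees cannot be improved with $o(n^{k-r+1})$ evaluations.

**Theorem 2:** Fix $1\le r\le k$ and $0<\delta<1$, and consider a finite precision search with $Q(n)=o(n^{k-r+1})$. For each statement below and all large $n$, there are an input and admissible answers for which the statement holds with probability $1-o(1)$.

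(a) $g_{**}\ge g_*+(\Phi(k,r)-\delta)g_0$, provided that $r\ge\rho k$ and $k\ge k_0(\rho,\delta)$. Here $\rho>0$ is arbitrary.

(b) $g_{**}\ge(r+1-\delta)g_*+\xi g_0$, where $\xi>0$ depends only on $k,r,\delta$.

(c) $g_{**}\ge g_*+(1-\delta)h_0$, provided that $r=1$.

**Proof:** Let $y_1,\dots,y_k$ be orthonormal. Let $H$ be a matrix whose columns, together with $y_{r+1},\dots,y_k$, are linearly independent. Put

$$M_{\rm yes}=\mathrm{Err}_H(W_0),\qquad M_{\rm no}=\min_{r\le t\le k,\ |S|\le t}\mathrm{Err}_H(\operatorname{span}S+W_t), \tag{5}$$

where $S$ ranges over sets of columns of $H$. Lemma 5 below gives inputs within $o(1)$ of $H$ padded with zeros. On these inputs $g_*\le M_{\rm yes}+o(1)$, and $g_{**}\ge M_{\rm no}-o(1)$ with probability $1-o(1)$. It remains to choose $H$. Below, $z_0,z_1,\dots$ are orthonormal and orthogonal to $W_0$.

(a) Take a feasible triple with $E-q\ge\Phi(k,r)-\delta$, and put $w_i'=\min(w_i,1/(\rho\delta k))$. A term of (4) that is changed by this truncation was at most $E/t$. It remains at least $(1-\delta)E/t$, because $tw'_i\ge1/\delta$ and $E\le1$. So $(E,q+\delta,w')$ satisfies (4).

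Apply Lemma 6 below with $d=k$ to $q+\delta$ and $w'$. Its condition (6) follows from (4) whenever $s\le t$. We obtain $H$ with

$$M_{\rm yes}=q+\delta,\qquad M_{\rm no}\ge E-\delta,\qquad \|H\|_F^2\le1+2\delta.$$

For large $n$ this gives $g_{**}-g_*\ge\Phi(k,r)-4\delta$ and $g_0\le1+3\delta$. Since $\Phi\le1/3$ and $g_{**}\ge g_*$, we get $g_{**}-g_*\ge(\Phi(k,r)-5\delta)g_0$. Now rescale $\delta$.

(b) We use a variant of the tight example of (Deshpande et al. 2006). Let $v_1,\dots,v_{r+1}\in\operatorname{span}(y_1,\dots,y_r)$ have Gram matrix $I-\mathbf 1\mathbf 1^{\top}/(r+1)$. The columns of $H$ are the $r+1$ *simplex columns* $v_i+\sigma z_0$, and the columns $y_i+\sigma^2z_i$ for $r<i\le k$. Then

$$M_{\rm yes}=(r+1)\sigma^2+(k-r)\sigma^4.$$

Consider $t$ and $S$ in (5). If $S$ omits a column $y_i+\sigma^2z_i$ with $r<i\le t$, that column contributes at least $1$ to the error. Otherwise $S$ omits a simplex column. All generators of $\operatorname{span}S+W_t$ other than the simplex columns are orthogonal to the simplex. Inverting the Gram matrix shows that the squared distance from one simplex column to the span of the others is

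$$\Big(\frac r{r+1}+\frac1{(r+1)^2\sigma^2}\Big)^{-1}.$$

This is asymptotic to $(r+1)^2\sigma^2$ as $\sigma\to0$. Fix $\sigma$ so small that $M_{\rm no}>(r+1-\delta)M_{\rm yes}$. The strict inequality leaves room for $\xi$.

(c) Let $H$ have the $N$ columns $N^{-1/4}y_1+z_i$. This is example (3) with $N$ in place of $n$, and $W_t$ is orthogonal to $H$ for $t\ge1$. Thus $M_{\rm yes}=N$ and $M_{\rm no}\ge N+\sqrt N-2k$, while $h_0\to\sqrt N+k$. Take $N$ to be a large constant. ■

Parts (b) and (c) show that the last two exponents in Corollary 1 are exact whenever they are positive. For the multiplicative row, use $r=\lfloor\epsilon(k+1)\rfloor+1$.

For the additive row, fix $0<\beta<1$. Put $\rho'=\epsilon^{(1-\beta)/\epsilon}$ and $r=\lceil\rho'k\rceil$. For small $\epsilon$ and large $k$, Lemma 4(c) gives $\Phi(k,r)\ge(1+\beta/2)\epsilon$. By part (a), $o(n^{(1-\rho')k})$ evaluations cannot guarantee $g_*+\epsilon g_0$. So the fraction of the exponent that can be saved is $\epsilon^{(1+o(1))/\epsilon}$.

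**Lemma 5:** Let $H$ be as in (5), and consider a finite precision search with $Q(n)=o(n^{k-r+1})$. There are $n$-column inputs within $o(1)$ of $H$ padded with zeros, and admissible answers, such that $g_*\le M_{\rm yes}+o(1)$ and, with probability $1-o(1)$, $g_{**}\ge M_{\rm no}-o(1)$.

**Proof:** Put $j=k-r$. Add $r$ zero rows to $H$, with coordinate vectors $y_1',\dots,y'_r$, and set

$$(b_1,\dots,b_{k+r})=(y_k,\dots,y_{r+1},\ y'_1,\dots,y'_r,\ y_r,\dots,y_1).$$

We append $n'=n-O(1)$ *light* columns to $H$. Among them a set $R$ of $k$ columns is *planted*. The $i$th light column is

$$x_i=\sum_{a=1}^{k+r}\eta^ac_{ai}b_a .$$

Here $c_{ai}=0$ if $i\in R$ and $j<a\le k$, and all other coefficients are generic. The planted columns span $W_0$. As $\eta\to0$ the input tends to $[H,0]$, and so $\limsup g_*\le M_{\rm yes}$.

Call a node *ordinary* if it contains at most $j$ planted columns. Let $T$ be ordinary, consisting of a set $S$ of columns of $H$ and $\ell$ light columns. Let $\Gamma=(c_{ai})$ be the $\ell\times\ell$ matrix formed by the rows $a\le\ell$ of these light columns.

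The matrix $\Gamma$ is invertible. If $\ell\le j$, all its entries are generic. If $\ell>j$, at least $\ell-j$ of its columns are not planted. Match these to rows $j+1,\dots,\ell$, and match the other columns to rows $1,\dots,j$. This exhibits a nonzero monomial in $\det\Gamma$.

Multiply the light columns of $T$ on the right by $\Gamma^{-1}\operatorname{diag}(\eta^{-1},\dots,\eta^{-\ell})$. They become $b_a+O(\eta)$ for $a\le\ell$. The vectors $b_1,\dots,b_\ell$ and the columns in $S$ are linearly independent. Hence $P_T$ converges to the projection $P_T^0$ on

$$V_T=\operatorname{span}S+\operatorname{span}(b_1,\dots,b_\ell).$$

This formula defines $P_T^0$ for every node, and it does not involve $R$.

Put $t=\max(r,k-\ell)$. Then $|S|\le t$, and $V_T$ is the orthogonal sum of $\operatorname{span}S+W_t$ and some of the new coordinates. Thus $\mathrm{Err}_H(V_T)\ge M_{\rm no}$.

For each $n$ there are finitely many pairs $(R,T)$. So $\eta$ can be chosen small enough that all these limits are reached within $1/n$ and within the precision of the search. The adversary supplies $[H,0]$ as the matrix. It answers $P_T^0$ at ordinary nodes and $P_T$ elsewhere.

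Choose $R$ uniformly at random, and fix the random choices of the search. The run in which every answer is $P_T^0$ does not depend on $R$. It involves at most $Q+1$ nodes, including the output. The probability that one of them is not ordinary is at most

$$(Q+1)\binom k{j+1}(k/n')^{j+1}=o(1).$$

Outside this event it is the actual run, and its output is ordinary. Averaging gives a fixed $R$ with the required property. ■

### 4.2 Matrices without good column subsets

The next lemma gives matrices on which no column subset does appreciably better than the bound of Lemma 2. Its expectation estimate is a standard leave-one-out calculation; compare (Dereziński et al. 2020).

We use two facts about a $\kappa$-Lipschitz function of independent standard Gaussians (Boucheron, Lugosi, and Massart 2013). Its variance is at most $\kappa^2$. It falls more than $x$ below its mean with probability at most $e^{-x^2/(2\kappa^2)}$.

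**Lemma 6:** Fix $q_0,\delta>0$ and $C\ge1$, and let $d$ be sufficiently large. Suppose $q\ge q_0$, $0\le w_1,\dots,w_d\le C/d$, and $q+\sum_i w_i\le2$. Let $y_1,\dots,y_d$ be the first $d$ coordinate vectors. There is a matrix $H$, whose columns together with the $y_i$ are linearly independent, with the following properties.

(i) $\mathrm{Err}_H(W_0)=q$, $\ \big|\|H\|_F^2-q-\sum_i w_i\big|\le\delta$, and $\|H\|_2^2\le\max_i w_i+\delta/d$.

(ii) Let $1\le t\le d$, and let $S$ be a set of $s\le Cd$ columns. Then $\mathrm{Err}_H(\operatorname{span}S+W_t)\ge E-\delta$ for every $E>0$ satisfying

$$E\le q+\sum_{i\le t}\frac{w_iE}{E+sw_i}. \tag{6}$$

**Proof:** Implied constants depend only on $q_0$ and $C$. Let $N=d^3$ and $\Lambda=\operatorname{diag}(w)$, and let $Z$ be a $d\times N$ standard Gaussian matrix. Put

$$H=\frac1{\sqrt N}\begin{pmatrix}\Lambda^{1/2}Z\\ \sqrt q\,I_N\end{pmatrix}.$$

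Linear independence and $\mathrm{Err}_H(W_0)=q$ are immediate.

We have $\mathbb E\|ZZ^{\top}/N-I\|_F^2\le2/d$. So with probability at least $1/2$ this norm is at most $2/\sqrt d$. On that event, bounding the blocks of $HH^\top$ gives

$$\|HH^{\top}-\Lambda\oplus0\|_2=O(d^{-3/2}),\qquad\|H\|_F^2=q+\operatorname{tr}\Lambda+O(d^{-1/2}).$$

This proves (i). It also shows that every subspace $V$ of dimension $O(d)$ satisfies

$$\mathrm{Err}_H(V)=q+\operatorname{tr}\big((I-P_V)(\Lambda\oplus0)\big)+O(d^{-1/2}). \tag{7}$$

Fix $t$ and $S$, and take $V=\operatorname{span}S+W_t$. Keep only the indices $a\le t$ with $w_a>0$. Let $D$ be the corresponding part of $\Lambda$, and let $G$ be the submatrix of $Z$ on these rows and the columns $S$. Put $J=qI_s+G^{\top}DG$. The trace in (7) equals $\operatorname{tr}\Sigma$, where

$$\Sigma=D-DGJ^{-1}G^{\top}D=(D^{-1}+GG^{\top}/q)^{-1},\qquad 0\preceq\Sigma\preceq D.$$

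*Concentration.* The gradient of $\operatorname{tr}\Sigma$ with respect to $G$ is $-2\Sigma^2G/q$. Since $GG^{\top}/q\preceq\Sigma^{-1}$, its squared norm is at most $4\operatorname{tr}(\Sigma^3)/q=O(d^{-2})$. Therefore

$$\operatorname{tr}\Sigma\ge\mathbb E\operatorname{tr}\Sigma-d^{-1/4}$$

except with probability $\exp(-\Omega(d^{3/2}))$. There are $\exp(O(d\ln d))$ pairs $(t,S)$. So some $Z$ satisfies (i), (7), and all these inequalities. It remains to show that $\bar E=q+\mathbb E\operatorname{tr}\Sigma$ is at least $E-O(1/d)$.

*Removing a column.* Let $z$ be the $i$th column of $G$, and let $\Sigma'$ be $\Sigma$ computed without it. Then $\Sigma\preceq\Sigma'\preceq D$. The Schur complement formula gives $(J^{-1})_{ii}=1/Y$, where $Y=q+z^{\top}\Sigma'z\ge q$. The mean $\nu$ of $Y$ is at least $\bar E$, and

$$\operatorname{Var}Y=2\,\mathbb E\operatorname{tr}(\Sigma'^2)+\operatorname{Var}(\operatorname{tr}\Sigma')=O(1/d).$$

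Take expectations in the identity $\frac1Y=\frac1\nu-\frac{Y-\nu}{\nu^2}+\frac{(Y-\nu)^2}{\nu^2Y}$, and sum over $i$. This gives

$$\mathbb E\operatorname{tr}J^{-1}\le s/\bar E+O(1).$$

*Removing a row.* Let $\gamma^{\top}$ be row $a$ of $G$, and put $J_a=J-w_a\gamma\gamma^{\top}$. This matrix is independent of $\gamma$. The difference $J_a^{-1}-J^{-1}$ has rank at most one and norm at most $1/q$. Hence $\mathbb E\operatorname{tr}J_a^{-1}\le s/\bar E+O(1)$.

The Sherman–Morrison formula gives $\Sigma_{aa}=w_a/(1+w_a\gamma^{\top}J_a^{-1}\gamma)$. By Jensen's inequality and $\sum_a w_a^2=O(1/d)$,

$$\bar E\ge q+\sum_{a\le t}\frac{w_a}{1+w_a(s/\bar E+O(1))}\ge q+\sum_{a\le t}\frac{w_a\bar E}{\bar E+sw_a}-O(1/d).$$

Let $\varphi(x)=q/x+\sum_{a\le t}w_a/(x+sw_a)$. We have shown $\varphi(\bar E)\le1+O(1/d)$, whereas (6) says $\varphi(E)\ge1$. Both points lie in $(0,2]$, where $\varphi'\le-q_0/4$. Thus $\bar E\ge E-O(1/d)$. ■

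### 4.3 The threshold for polynomial time

**Theorem 3:** For every $0<q<1$ and every sufficiently small $\delta>0$, it is NP-hard to distinguish rational instances $(X,k)$ with $g_*\le(q+\delta)g_0$ from those with $g_*\ge(\psi(q)-\delta)g_0$.

Since $\psi(1/3)=2/3$, it follows that guaranteeing $g_*+\epsilon g_0$ is NP-hard for every fixed $\epsilon<1/3$. Conversely, Theorem 1 with $r=k$ attains $\psi(g_*/g_0)g_0$ in polynomial time.

**Proof:** We prove the statement with $O(\delta)$ in place of $\delta$, by a reduction from Label Cover. An instance is a bipartite graph with a set of allowed label pairs on each edge. For every $\gamma>0$ there is a finite label set for which it is NP-hard to distinguish the following two cases (Arora and Safra 1998; Arora et al. 1998; Raz 1998):

- Some labeling satisfies all the edges.
- No labeling satisfies more than a $\gamma$ fraction of the edges.

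Take $K=\lceil1/\delta\rceil$ and $\gamma=K^{-5}$.

*A gadget of constant size.* Let $p=1-q$. For $\theta\ge0$, let $E(\theta)\in(q,1]$ solve

$$E=q+\frac{pE}{E+\theta p},\qquad\text{equivalently}\qquad\theta=\frac E{E-q}-\frac Ep .$$

The last expression is convex and strictly decreasing in $E$. So $E(\theta)$ is convex and decreasing. Also $E(1)=\psi(q)$. Put $\beta=-E'(1)>0$.

Apply Lemma 6 with $w_i=p/d$, $t=d$, $C=1+1/\beta$, and accuracy $\delta/2$. By convexity, every set $S$ of columns of $H$ satisfies

$$\mathrm{Err}_H(\operatorname{span}S)\ge\psi(q)-\beta(|S|/d-1)-\delta. \tag{8}$$

For $|S|>Cd$ this holds because the right side is negative. In addition,

$$\mathrm{Err}_H(W_0)\le q+\delta,\qquad\big|\|H\|_F^2-1\big|\le\delta,\qquad\|H\|_2^2\le2/d.$$

All these inequalities have slack, and the columns of $H$ are independent. By continuity we may take $H$ rational. It depends only on $q$ and $\delta$.

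*The instance.* Replace every edge by $Kd$ parallel copies. Let $k$ be the resulting number of edges, and put $b=k/d$. Let $\bar H$ be block diagonal with $b$ copies of $H$. Index the $k$ copies of the vectors $y_i$ by the edges, and call their span $W$. Three facts follow.

1. $\mathrm{Err}_{\bar H}(W)\le(q+\delta)b$.
2. Any set of at most $k$ columns of $\bar H$ has error at least $(\psi(q)-\delta)b$. This is (8) summed over the blocks.
3. Adding or removing at most $2k/K$ dimensions changes $\mathrm{Err}_{\bar H}$ by at most $(2k/K)(2/d)\le4\delta b$.

For every vertex $v$ and label $\ell$, create a block of $d_v=\deg(v)/K$ new coordinates. Number as $i=1,2,\dots$ the triples $(e,\ell,\ell')$ in which $e=vv'$ is an edge and $(\ell,\ell')$ is allowed on $e$. Let $a_i$ equal $(1,i,\dots,i^{d_v-1})$ on block $(v,\ell)$, equal $(1,i,\dots,i^{d_{v'}-1})$ on block $(v',\ell')$, and vanish elsewhere. Let $A$ be the matrix with columns $a_i$.

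The matrix $X$ consists of $\bar H$ and the light columns

$$x_i=\sigma(a_i+\eta\,y_{e(i)}).$$

Choose $\eta>0$ with $\eta\sqrt k\,\|A\|_F^k\le\delta$. Then choose $\sigma>0$ with $\sum_i\|x_i\|^2\le\delta$. Both can be rationals of polynomial length. We have $|g_0-b|\le2\delta b$.

*Satisfiable instances.* Select the $k$ light columns given by a satisfying labeling. Their vectors $a_i$ have rank at most $\sum_vd_v=2k/K$. The linear combinations that cancel the $a_i$ therefore form a subspace of $W$ of codimension at most $2k/K$. By facts 1 and 3,

$$g_*\le(q+5\delta)b+\delta .$$

*Instances of value at most $\gamma$.* Consider a selection consisting of a set $S$ of columns of $\bar H$ and a set $T$ of light columns. Let $T_0\subseteq T$ be the union of the supports of the vectors in $\ker A_T$. Let $\mathcal L_v$ be the set of labels $\ell$ for which block $(v,\ell)$ is met by a column of $T_0$.

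By the Vandermonde property, each such block is met by more than $d_v$ columns of $T_0$. Each column meets two blocks. So $\sum_v|\mathcal L_v|d_v\le2k$, that is,

$$\sum_{e=vv'}\big(|\mathcal L_v|+|\mathcal L_{v'}|\big)\le2Kk.$$

At most $k/K$ edges have $|\mathcal L_v|+|\mathcal L_{v'}|>2K^2$. As in the usual decoding argument, label each vertex by a uniformly random member of its list, or arbitrarily if the list is empty. Any other edge that occurs in $T_0$ is satisfied with probability at least $K^{-4}$. There are consequently at most $K^4\gamma k=k/K$ such edges.

Thus at most $2k/K$ edges occur in $T_0$. Let $V$ be spanned by $S$ and the vectors $y_e$ of these edges. By facts 2 and 3,

$$\mathrm{Err}_{\bar H}(V)\ge(\psi(q)-5\delta)b.$$

Let $Y_T$ have the columns $y_{e(i)}$, $i\in T$. Every vector in the span of the selection has the form $z+A_Tc+\eta Y_Tc$, with $z\in V$ and $c\perp\ker A_T$.

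The product of the nonzero squared singular values of $A_T$ is a positive integer. So each nonzero singular value is at least $\|A\|_F^{-k}$. Hence $\|\eta Y_Tc\|\le\eta\sqrt k\|c\|\le\delta\|A_Tc\|$.

The vector $A_Tc$ lies in the new coordinates. For every column $x$ of $\bar H$, the Cauchy–Schwarz inequality now gives

$$\operatorname{dist}(x,V)\le\|x-z-\eta Y_Tc\|+\delta\|A_Tc\|\le\sqrt{1+\delta^2}\;\|x-z-\eta Y_Tc-A_Tc\|.$$

Minimizing over $z$ and $c$, squaring, and summing over $x$ yields

$$g_*\ge\frac{(\psi(q)-5\delta)\,b}{1+\delta^2}.\qquad■$$

## 5 Concluding remarks

The three suboptimality bounds of Weighted A* have different costs in finite precision search. The multiplicative bound lowers the exponent by exactly $\lfloor\epsilon(k+1)\rfloor$, until the number of evaluations becomes linear in $n$. The bound $g_*+\epsilon h_0$ does not lower it for any $\epsilon<1$. The bound $g_*+\epsilon g_0$ lowers it by a fraction $\epsilon^{(1+o(1))/\epsilon}$ for small $\epsilon$ and large $k$, and needs no backtracking once $\epsilon\ge1/3$.

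These are worst-case statements, and we make no experimental claims. The threshold $1/3$ holds for all polynomial time algorithms unless P = NP. The lower bounds on the exponent hold in the model of Section 4.1, and do not cover algorithms that exploit the exact entries of $X$. Whether such algorithms can achieve a better exponent remains open.
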